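\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vU}{\bm{U}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\vone}{\bm{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bcC}{\widetilde{\mathcal{C}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

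\title{Proximity Operator of the \(\ell_1\) over \(\ell_2\) Function:\\
A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Shen and Song that
describes the set-valued proximity operator of
\(h(\vx)=\|\vx\|_1/\|\vx\|_2\) on \(\bR^n\) by at most \(n\) candidate
directions and explicit quartic equations.
The original proof eliminates the radius and applies the theory of local
nonglobal minimizers of quadratics on spheres.
We eliminate the direction instead, by the Cauchy--Schwarz inequality.
For each support size, what remains is a function of one variable whose
derivative has the sign opposite to that of the quartic.
The first-derivative test then gives necessity, sufficiency, and uniqueness
together, with no matrix inverse, Hessian, or trust-region theorem.
The exact pruning test follows in a few lines.
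We also show that a proximal set has at most \(n+2\) points, and that this
bound is attained for every \(n\geq2\).
\end{abstract}

\section{Introduction}\label{sec:intro}

For a fixed \(a\in[0,1]\), the function
\[
  h(\vx)=
  \begin{cases}
    \|\vx\|_1/\|\vx\|_2, & \vx\in\bR^n\setminus\{\vzero\},\\
    a,                   & \vx=\vzero,
  \end{cases}
\]
measures the sparsity of \(\vx\) without regard to its scale.
To use it as a penalty in a splitting method, one must evaluate, for
\(\mu>0\) and \(\vy\in\bR^n\), the proximity operator
\[
  \prox_{\mu h}(\vy):=\argmin_{\vx\in\bR^n}Q_{\vy}(\vx),
  \qquad
  Q_{\vy}(\vx):=\tfrac12\|\vx-\vy\|_2^2+\mu h(\vx).
\]
This problem is nonconvex and may have several solutions.

Three earlier treatments are closest to ours.
Tao \cite{Tao2022} expressed a proximal point in terms of its support size
and its two norms, and searched for the support size by bisection; see
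\cite{TaoZhang} for the nonnegative case.
Jia, Prater-Bennette, and Shen \cite{Jia2024} minimized over the radius and
obtained a quadratic problem on the nonnegative part of the unit sphere.
Shen and Song \cite[Theorems~3.2 and~3.3]{ShenSong} solved that problem
completely.
After sorting, each support size contributes at most one candidate, and a
quartic equation decides whether the candidate exists and what it is.

The proof in \cite{ShenSong} has two parts.
Uniqueness of the candidate and necessity of the root conditions are drawn
from Mart\'inez's theorem on local nonglobal minimizers of quadratics
\cite{Martinez1994}.
Sufficiency is proved separately, using the Sherman--Morrison formula, a
bound for the Lagrangian Hessian on the tangent space, and an identity that
links this bound to the derivative of a secular function.
The strict sign of that derivative is a delicate point of the general theory.
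For the trust-region subproblem, Mart\'inez's necessary condition is a weak
inequality, and the strict one is due to Wang and Xia \cite{WangXia2020}.

Our approach reverses the order of minimization.
At a fixed radius the objective is linear in a nonnegative direction, so the
best direction is explicit and only a function of the radius remains.
This exchange is an instance of Toland's duality for differences of convex
functions \cite{Toland1978}, and the transfer of local minimizers between
such a problem and its dual is a known idea \cite{PhamDinhLeThi1997}.
The secular function, and the use of its convexity, are also standard
\cite{Martinez1994,ShenSong}.
The step that we add is identity \eqref{eq:key}, which shows that the
secular function determines the sign of the derivative of the radial function
on the whole admissible interval.

The contributions are as follows.
First, we prove the characterization of \cite{ShenSong} at full strength,
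including tied and vanishing data entries and the exclusion of multiple
roots.
One elementary lemma and the first-derivative test replace both parts of the
original proof, and none of the results cited above is assumed.
Second, the same completed square that underlies this lemma handles equal
and vanishing entries without exchange arguments.
It yields the sharp bound \(n+2\) on the number of proximal points.

Section~\ref{sec:prox} reduces the proximal problem to the sphere.
Section~\ref{sec:characterization} contains the proof of the
characterization.
Section~\ref{sec:pruning} deduces the pruning test and the bound on the
number of proximal points.

\section{Proximity operator via a completed square}\label{sec:prox}

Since \(h(\vx)\geq1\geq a\) for \(\vx\neq\vzero\), we have
\(\prox_{\mu h}(\vzero)=\{\vzero\}\).
From now on let \(\vy\neq\vzero\), and choose a signed permutation matrix
\(\mP\) such that \(\vz:=\mP\vy\) satisfies
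\(z_1\geq\cdots\geq z_n\geq0\).
Then \(z_1>0\) and \(Q_{\vy}(\vx)=Q_{\vz}(\mP\vx)\).

Let \(\bS^{n-1}\) be the Euclidean unit sphere, let \(\bS_+^{n-1}\) and
\(\bS_{++}^{n-1}\) be its nonnegative and positive parts, and let
\(\bR_\downarrow^n\) be the cone of nonincreasing vectors.
Absolute values and positive parts \((\cdot)_+\) of vectors are taken
entrywise.
Set
\[
  F(\vv):=-\tfrac12\ip{\vz}{\vv}^2+\mu\ip{\vone}{\vv},
  \qquad
  \vw(r):=r\vz-\mu\vone,
\]
and
\[
  m:=\min_{\bS_+^{n-1}}F,\qquad
  \cV:=\argmin_{\bS_+^{n-1}}F,\qquad
  \cV_\downarrow:=\cV\cap\bR_\downarrow^n.
\]
The set \(\cV\) is nonempty by compactness.
For every \(r\in\bR\) and every \(\vv\), expansion of the square gives
\begin{equation}\label{eq:square}
  F(\vv)+\tfrac12\bigl(r-\ip{\vz}{\vv}\bigr)^2
  =\tfrac12r^2-\ip{\vw(r)}{\vv}.
\end{equation}
Subtracting the same identity at \(\vu\), we obtain
\begin{equation}\label{eq:difference}
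  \ip{\vw(r)}{\vu-\vv}=F(\vv)-F(\vu)+\tfrac12\ip{\vz}{\vu-\vv}^2
  \qquad\text{when } r=\ip{\vz}{\vu}.
\end{equation}
A minimizer of \(F\) therefore maximizes a linear form.
This gives the thresholding structure that also appears in Tao's formula
\cite{Tao2022}.

\begin{lem}\label{lem:shape}
Let \(\vu\in\cV\), \(r=\ip{\vz}{\vu}\), and \(\vw=\vw(r)\).
If \(w_1>0\), then \(\vu=\vw_+/\|\vw_+\|_2\).
Otherwise \(\vu\) is a coordinate vector \(\ve_i\) with \(z_i=z_1\).
\end{lem}
\begin{proof}
By \eqref{eq:difference}, \(\vu\) maximizes \(\ip{\vw}{\vv}\) over
\(\vv\in\bS_+^{n-1}\).
If \(w_1>0\), then
\(\ip{\vw}{\vv}\leq\ip{\vw_+}{\vv}\leq\|\vw_+\|_2\), with equality throughout
exactly for \(\vv=\vw_+/\|\vw_+\|_2\).
If \(w_1\leq0\), then \(\ip{\vw}{\vu}\leq w_1\|\vu\|_1\leq w_1\), so
\eqref{eq:difference} with \(\vv=\ve_1\) forces \(F(\vu)=F(\ve_1)\) and
\(r=z_1\).
These two equalities give \(\|\vu\|_1=1=\|\vu\|_2\).
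Hence \(\vu=\ve_i\) for some \(i\), and \(z_i=r=z_1\).
\end{proof}

In the first case \(\vu\) is nonincreasing, and the vectors in the second
case all have the value \(F(\ve_1)\).
Thus \(\cV_\downarrow\neq\emptyset\), and
\begin{equation}\label{eq:orbits}
  \cV=
  \begin{cases}
    \cV_\downarrow\cup\{\ve_i:z_i=z_1\}, & \ve_1\in\cV_\downarrow,\\
    \cV_\downarrow,                      & \ve_1\notin\cV_\downarrow.
  \end{cases}
\end{equation}
The proximal set is recovered from \(\cV\) by the reduction of
\cite{Jia2024,ShenSong}, which we prove for completeness.

\begin{prop}\label{prop:prox}
With \(\cX:=\{\ip{\vz}{\vu}\,\mP^{-1}\vu:\vu\in\cV\}\),
\[
  \prox_{\mu h}(\vy)=
  \begin{cases}
    \{\vzero\},        & m>\mu a,\\
    \{\vzero\}\cup\cX, & m=\mu a,\\
    \cX,               & m<\mu a.
  \end{cases}
\]
\end{prop}
\begin{proof}
For \(r>0\) and \(\vu\in\bS^{n-1}\),
\[
  Q_{\vz}(r\vu)-\tfrac12\|\vz\|_2^2
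  =F(|\vu|)+\tfrac12\bigl(r-\ip{\vz}{|\vu|}\bigr)^2
   +r\ip{\vz}{|\vu|-\vu}\geq m.
\]
By Lemma~\ref{lem:shape}, the elements of \(\cV\) vanish wherever \(\vz\)
does.
Equality therefore holds exactly when \(\vu\in\cV\) and
\(r=\ip{\vz}{\vu}\), and this radius is positive for every \(\vu\in\cV\).
It remains to compare \(m\) with
\(Q_{\vz}(\vzero)-\tfrac12\|\vz\|_2^2=\mu a\).
\end{proof}

\section{Structural characterization}\label{sec:characterization}

We now determine \(\cV_\downarrow\), using the candidate sets of
\cite{ShenSong}.
Let \(\vz_{:k}:=(z_1,\ldots,z_k)\) and
\(F_k(\vu):=F(\vu,\vzero_{n-k})\) for \(\vu\in\bR^k\).
Put \(\cC_1:=\{1\}\) and, for \(2\leq k\leq n\),
\[
  \cC_k:=\bigl\{\vu\in\bS_{++}^{k-1}\cap\bR_\downarrow^k:
  \vu\text{ is a local nonglobal minimizer of }F_k
  \text{ on }\bS^{k-1}\bigr\}.
\]
Write \(\bcC_k:=\{(\vu,\vzero_{n-k}):\vu\in\cC_k\}\).
The word ``nonglobal'' imposes no restriction, because
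\(F_k(-\vu)<F_k(\vu)\) for every positive \(\vu\).

For the prefix \(\vz_{:k}\), the minimum of the right-hand side of
\eqref{eq:square} over \(\bS^{k-1}\) is
\[
  g_k(r):=\tfrac12r^2-\|r\vz_{:k}-\mu\vone_k\|_2.
\]
The vector \(r\vz_{:k}-\mu\vone_k\) is positive exactly on the open, possibly
empty, interval \(I_k:=\{r:rz_k>\mu\}\).
On \(I_k\) the function \(g_k\) is smooth, and the minimum is attained at the
positive, nonincreasing vector
\[
  \vU_k(r):=\frac{r\vz_{:k}-\mu\vone_k}{\|r\vz_{:k}-\mu\vone_k\|_2}.
\]
In the next two proofs we fix \(k\) and drop it from the notation, so that
\(\vz\), \(F\), and \(\vw\) refer to the prefix.
Identities \eqref{eq:square} and \eqref{eq:difference} remain valid.

\begin{lem}\label{lem:radial}
For \(2\leq k\leq n\),
\[
  \cC_k=\{\vU_k(r):r\in I_k\text{ is a local minimizer of }g_k\}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:square}, we have \(g(\ip{\vz}{\vv})\leq F(\vv)\) for every unit
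vector \(\vv\), and \(F(\vU(s))\leq g(s)\) for every \(s\in I\).

Let \(r\in I\) be a local minimizer of \(g\).
Then \(0=g'(r)=r-\ip{\vz}{\vU(r)}\).
For a unit vector \(\vv\) near \(\vU(r)\), the number \(\ip{\vz}{\vv}\) is
thus near \(r\), and
\[
  F(\vv)\geq g(\ip{\vz}{\vv})\geq g(r)\geq F(\vU(r)).
\]
Hence \(\vU(r)\in\cC_k\).

Conversely, let \(\vu\in\cC_k\) and \(r=\ip{\vz}{\vu}\).
By \eqref{eq:difference},
\(\ip{\vw(r)}{\vu-\vv}\geq\tfrac12\ip{\vz}{\vu-\vv}^2\) for all unit vectors
\(\vv\) near \(\vu\).
This rules out \(\vw(r)=\vzero\), since \(\vz\neq\vzero\) and, for
\(k\geq2\), no neighborhood of \(\vu\) in the sphere lies in a hyperplane.
It also shows that \(\vu\) is a local maximizer of
\(\ip{\vw(r)}{\cdot}\) on the sphere.
The only critical points of this form are \(\pm\vw(r)/\|\vw(r)\|_2\), and the
minus sign gives its strict minimizer.
Therefore \(\vu=\vw(r)/\|\vw(r)\|_2\), so \(r\in I\), \(\vu=\vU(r)\), and
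\(F(\vu)=g(r)\) by \eqref{eq:square}.
For \(s\) near \(r\),
\[
  g(s)\geq F(\vU(s))\geq F(\vu)=g(r).\qedhere
\]
\end{proof}

It remains to find the local minimizers of \(g_k\).
As in \cite{ShenSong}, let
\[
  S_{1,k}:=\|\vz_{:k}\|_1,\quad
  S_{2,k}:=\|\vz_{:k}\|_2^2,\quad
  D_k:=kS_{2,k}-S_{1,k}^2,\quad
  L_k:=S_{2,k}-z_kS_{1,k}.
\]
Here \(S_{1,k},S_{2,k}>0\), the Cauchy--Schwarz inequality gives
\(D_k\geq0\), and the ordering of \(\vz\) gives \(L_k\geq0\).
The secular function
\[
  \varphi_k(\lambda):=\frac{\mu^2}{S_{2,k}}
  \left[\frac{S_{1,k}^2}{(S_{2,k}-\lambda)^2}+\frac{D_k}{\lambda^2}\right],
  \qquad 0<\lambda<S_{2,k},
\]
is strictly convex, since its first term is strictly convex and its second
is convex.
Clearing denominators in \(1-\varphi_k\) gives the quartic
\begin{equation}\label{eq:psi}
\begin{aligned}
  \psi_k(\lambda)
  &:=\lambda^2(S_{2,k}-\lambda)^2\bigl(1-\varphi_k(\lambda)\bigr)\\
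  &\phantom{:}=\lambda^4-2S_{2,k}\lambda^3+(S_{2,k}^2-k\mu^2)\lambda^2
    +2\mu^2D_k\lambda-\mu^2S_{2,k}D_k.
\end{aligned}
\end{equation}

\begin{thm}[{Shen and Song \cite[Theorem~3.3]{ShenSong}}]\label{thm:quartic}
Let \(2\leq k\leq n\).
Then \(\cC_k\neq\emptyset\) if and only if some
\(\lambda_k^*\in(L_k,S_{2,k})\) satisfies
\begin{equation}\label{eq:root}
  \psi_k(\lambda_k^*)=0,\qquad\psi_k'(\lambda_k^*)<0.
\end{equation}
There is at most one such \(\lambda_k^*\), and if it exists, the only element
of \(\cC_k\) is
\begin{equation}\label{eq:candidate}
  \vu_k=\frac{\mu}{\lambda_k^*(S_{2,k}-\lambda_k^*)}
  \bigl[S_{1,k}\vz_{:k}-(S_{2,k}-\lambda_k^*)\vone_k\bigr].
\end{equation}
\end{thm}
\begin{proof}
The substitution \(r=\mu S_1/(S_2-\lambda)\) is an increasing bijection from
\((-\infty,S_2)\) onto \((0,\infty)\), and it turns \(rz_k>\mu\) into
\(\lambda>L\).
It thus maps \((L,S_2)\) onto \(I\); both intervals are empty if \(z_k=0\).
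For \(\lambda\in(L,S_2)\),
\[
  \ip{\vz}{\vw(r)}=rS_2-\mu S_1=r\lambda,
  \qquad
  \|\vw(r)\|_2^2=\frac{(rS_2-\mu S_1)^2+\mu^2D}{S_2}
  =\lambda^2\varphi(\lambda).
\]
Since \(\lambda>0\), it follows that
\begin{equation}\label{eq:key}
  g'(r)=r-\frac{\ip{\vz}{\vw(r)}}{\|\vw(r)\|_2}
  =r\left(1-\frac{1}{\sqrt{\varphi(\lambda)}}\right).
\end{equation}
So \(g'(r)\) has the sign of \(\varphi(\lambda)-1\).

Consider a critical point of \(g\) in \(I\), that is, a point with
\(\varphi(\lambda)=1\).
If \(\varphi'(\lambda)\leq0\), strict convexity gives \(\varphi>1\) to its
left.
Then \(g'>0\) to the left, and the point is not a local minimizer.
If \(\varphi'(\lambda)>0\), then \(g'\) changes sign from negative to
positive, and the point is a local minimizer.
In this case convexity gives \(\varphi>1\) everywhere to the right, so there
is at most one point of this kind.

By \eqref{eq:psi}, the conditions \(\varphi(\lambda)=1\) and
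\(\varphi'(\lambda)>0\) are equivalent to \eqref{eq:root}.
When they hold, \(\|\vw(r)\|_2=\lambda\), so
\(\vU(r)=(r\vz-\mu\vone)/\lambda\), which is \eqref{eq:candidate}.
Lemma~\ref{lem:radial} completes the proof.
\end{proof}

The finite-candidate statement now follows by restricting a minimizer to its
support, as in \cite{ShenSong}.

\begin{thm}[{Shen and Song \cite[Theorem~3.2]{ShenSong}}]\label{thm:finite}
The set \(\cV_\downarrow\) is nonempty, has at most \(n\) elements, and
satisfies
\[
  \cV_\downarrow=\argmin_{\vv\in\bigcup_{k=1}^n\bcC_k}F(\vv).
\]
\end{thm}
\begin{proof}
An element of \(\cV_\downarrow\) has the form \((\vu,\vzero_{n-k})\) with
\(\vu\in\bS_{++}^{k-1}\cap\bR_\downarrow^k\).
Unit vectors near \(\vu\) are positive, so they lie in \(\bS_+^{n-1}\) after
padding with zeros.
Hence \(\vu\) is a local minimizer of \(F_k\), and \(\vu\in\cC_k\).
Together with Lemma~\ref{lem:shape}, this gives
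\[
  \emptyset\neq\cV_\downarrow\subseteq\bigcup_{k=1}^n\bcC_k
  \subseteq\bS_+^{n-1}\cap\bR_\downarrow^n,
\]
which implies the formula.
Each \(\bcC_k\) has at most one element by Theorem~\ref{thm:quartic} and the
definition of \(\cC_1\).
\end{proof}

Theorems~\ref{thm:quartic} and~\ref{thm:finite}, formula \eqref{eq:orbits},
and Proposition~\ref{prop:prox} determine the entire set
\(\prox_{\mu h}(\vy)\).

\section{Pruning test and complexity}\label{sec:pruning}

The existence of a candidate can be decided before any root is computed.

\begin{cor}[{Shen and Song \cite[Theorem~5.1]{ShenSong}}]\label{cor:prune}
Let \(2\leq k\leq n\).
\begin{enumerate}
\item[(i)] If \(z_k=0\), then \(\cC_k=\emptyset\).
\item[(ii)] If \(D_k=0\), then \(z_1=\cdots=z_k\), and
  \(\cC_k\neq\emptyset\) if and only if \(\mu<z_1^2\sqrt{k}\).
\item[(iii)] If \(z_k>0\) and \(D_k>0\), then \(\cC_k\neq\emptyset\) if and
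  only if \(\varphi_k(M_k)<1\), where
  \[
    M_k:=\max\{L_k,\lambda_{0,k}\},\qquad
    \lambda_{0,k}:=\frac{S_{2,k}}{1+(S_{1,k}^2/D_k)^{1/3}}.
  \]
\end{enumerate}
\end{cor}
\begin{proof}
The function \(\varphi_k\) is convex and tends to \(+\infty\) at
\(S_{2,k}\).
It therefore crosses the level \(1\) with positive slope in
\((L_k,S_{2,k})\) if and only if it takes a value below \(1\) there.
In case (i) the interval is empty.
In case (ii), equality in the Cauchy--Schwarz inequality makes the entries
equal, so \(L_k=0\) and \(\varphi_k\) is increasing with infimum
\(\mu^2/(kz_1^4)\).
In case (iii), \(\varphi_k'(\lambda_{0,k})=0\), so the infimum over the
interval is \(\varphi_k(M_k)\).
\end{proof}

The value of a candidate can be read from the radial function.
With \(r_k:=\mu S_{1,k}/(S_{2,k}-\lambda_k^*)\), the proofs above give
\[
  \ip{\vz_{:k}}{\vu_k}=r_k,
  \qquad
  F_k(\vu_k)=g_k(r_k)=\tfrac12r_k^2-\lambda_k^*.
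\]
Only prefix sums enter these formulas.
If solving a quartic counts as one operation, we recover the \(O(n)\) scan of
\cite{ShenSong}, which follows an \(O(n\log n)\) sort.
That algorithm ends by applying all permutations that fix \(\vz\).
By \eqref{eq:orbits}, this last step adds only coordinate vectors, so the
output is always small.

\begin{cor}\label{cor:count}
The set \(\prox_{\mu h}(\vy)\) has at most \(n+2\) points.
\end{cor}
\begin{proof}
Let \(p\) be the number of entries of \(\vz\) equal to \(z_1\).
By Lemma~\ref{lem:shape}, \(\cV\) contains at most \(p\) coordinate vectors,
and each of its other elements lies in \(\cV_\downarrow\) and has support
size \(k\geq p\).
Theorems~\ref{thm:quartic} and~\ref{thm:finite} allow at most one such
element for each \(k\).
Thus \(\cV\) has at most \(p+(n-p+1)=n+1\) elements, and
Proposition~\ref{prop:prox} adds at most the origin.
\end{proof}

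Nonuniqueness for two equal entries was observed in
\cite[Example~1]{TaoZhang}.
Constant data also show that Corollary~\ref{cor:count} is sharp.

\begin{example}
Let \(n\geq2\), \(\vy=\vone_n\), \(\mu=(\sqrt n+1)/2\), and
\(a=\sqrt n/(\sqrt n+1)\).
By Lemma~\ref{lem:shape}, the only possible elements of \(\cV\) are
\(\ve_1,\ldots,\ve_n\) and \(n^{-1/2}\vone_n\).
At each of them \(F\) equals \(\sqrt n/2=\mu a\).
Hence
\[
  \prox_{\mu h}(\vone_n)=\{\vzero,\ve_1,\ldots,\ve_n,\vone_n\}.
\]
\end{example}

\section{Conclusion}

Minimizing over the direction first turns the candidates of Shen and Song
into the local minimizers of the scalar functions
\(\tfrac12r^2-\|r\vz_{:k}-\mu\vone_k\|_2\).
Each condition in their theorem then has an elementary meaning.
The interval \((L_k,S_{2,k})\) expresses positivity of the direction, the
equation \(\psi_k=0\) says that the derivative vanishes, and the inequality
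\(\psi_k'<0\) says that the derivative passes from negative to positive
values.
The Cauchy--Schwarz inequality and elementary calculus thus suffice for the
full characterization, the pruning test, and the sharp bound on the number of
proximal points.

\end{document}
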